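# Stochastic Gaussian Zeroth-Order Optimization: Optimal Complexity via the Trace of the Inverse Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex finite-sum problems in which only values of sampled losses are available. A recent analysis of ZO-SGD-Gauss (ZSG) gives the query complexity $\mathcal O\big(\gamma_u\mathrm{tr}(\mathbf M)\sigma^2/(\gamma_l^2\lambda_{\min}^2(\mathbf M)\varepsilon)\big)$, where $\mathbf M$ is the Hessian and $\gamma_u,\gamma_l$ are quadratic regularity constants. We show that the complexity is governed by $\Gamma=\sup_x\mathrm{tr}(\mathbf M(x)^{-1})$ instead. Under the same assumptions and oracle, we obtain the leading term $\Gamma\sigma^2/(\gamma_l\varepsilon)$. If the sampled losses are smooth and each may be evaluated four times, we obtain $\Gamma\sigma^2/\varepsilon$ without quadratic regularity. Both bounds are nonasymptotic, and their remaining terms are polylogarithmic in $1/\varepsilon$. The methods use $\mathcal O(d)$ memory, do not know the Hessian, and do not need it to be continuous. A matching lower bound holds for every Hessian and every adaptive algorithm. Uniform coordinate sampling and averaged ZSG can each be slower by a factor of order $d$.

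## 1 Introduction

Many learning problems have too many samples for full passes over the data, and their gradients are unavailable or too costly to store. Forward-only fine-tuning of language models is one example (Malladi et al., 2023). We consider

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x), \tag{1}$$

where a query returns the loss $f(x,\mathcal S)$ on a sample $\mathcal S$. We seek bounds that do not depend on $n$.

ZSG runs SGD with finite differences along Gaussian directions, and ZO-SGD-Coordinate (ZSC) uses uniformly random coordinates. The paper *Stochastic Gaussian Zeroth-Order Optimization: Improved Convergence Analysis under Skewed Hessian Spectra*, cited below as [SGZO], compares the two. Its main result, Theorem 4.8, gives ZSG the complexity

$$\mathcal O\left(\frac{\gamma_u\,\mathrm{tr}(\mathbf M)\,\sigma^2}{\gamma_l^2\,\lambda_{\min}^2(\mathbf M)\,\varepsilon}\right) \tag{2}$$

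for a small perturbation scale. Its bound for ZSC has $d\lambda_{\max}(\mathbf M)$ in place of $\mathrm{tr}(\mathbf M)$.

This leaves three questions. Which function of the spectrum is optimal? Are the constants $\gamma_u,\gamma_l$ needed? Is coordinate sampling actually slower, which a comparison of upper bounds cannot decide? Every $\mathbf M\succ0$ satisfies

$$\mathrm{tr}(\mathbf M^{-1})\le\frac{d}{\lambda_{\min}(\mathbf M)}\le\frac{\mathrm{tr}(\mathbf M)}{\lambda_{\min}^2(\mathbf M)}. \tag{3}$$

We prove that the smallest of these quantities is attainable and optimal, that smooth samples make $\gamma_u,\gamma_l$ unnecessary, and that coordinate sampling can lose a factor of order $d$.

### 1.1 Literature Review

Two-point methods were analyzed by Ghadimi & Lan (2013), Duchi et al. (2015) and Nesterov & Spokoiny (2017). For $L$-smooth, $\mu$-strongly convex problems, Dvurechensky et al. (2018) obtain $\tilde{\mathcal O}(d\sqrt{L/\mu}+d\sigma^2/(\mu\varepsilon))$. This is the best nonasymptotic noise term we know for that class, and it corresponds to the middle of (3).

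Without sampling noise, Yue et al. (2023) and Wang et al. (2024) prove trace-dependent rates for quadratics. Yue et al. also note the rate $\sqrt{d\,\mathrm{tr}(\mathbf M)/\mu}$ for Nesterov acceleration, on which our inner solver is based, and improve it for noiseless quadratics. Akiyama (2026) uses Gaussian integration by parts to prove descent under a pointwise trace-norm bound. Our Lemma 4.1 is a relative of that result, and we apply it mainly to a convex conjugate.

The inverse Hessian is familiar from asymptotic theory (Polyak & Juditsky, 1992). For averaged random-direction methods, Chen et al. (2021) prove a central limit theorem under a Lipschitz Hessian condition. With Gaussian directions, their covariance corresponds to an excess risk of order $\mathrm{tr}(\mathbf M(x^*)^{-1})\sigma^2/T$ for a fixed function as $T\to\infty$. Theorem 4.8 below shows that averaging does not attain this rate uniformly under the assumptions of [SGZO]. The mechanism, a noise-induced bias when the Hessian is not Lipschitz, is known for first-order SGD [ROOT]. Our construction makes it cost a factor of $d$.

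Instance-dependent first-order bounds are given by Frostig et al. (2015) and Jiang & Pananjady (2026), under self-concordance and a Lipschitz Hessian respectively. Like them, our second method uses the SVRG correction of Johnson & Zhang (2013). Our first method uses mirror descent under relative smoothness (Bauschke et al., 2017; Lu et al., 2018). The control variate in our gradient estimator is in the spirit of SEGA (Hanzely et al., 2018).

Yu et al. (2023) and Hong et al. (2026) find asymptotically optimal Hessian-dependent rates when each function value has independent additive noise. That is a different oracle, with different rates. Our lower bound shares their idea of dividing a query budget among eigendirections.

### 1.2 Contributions

- Under the assumptions and oracle of [SGZO], we replace (2) by a leading term of at most $\Gamma\sigma^2/(\gamma_l\varepsilon)$ (Theorem 4.4).
- For smooth samples, we remove quadratic regularity and obtain $\Gamma\sigma^2/\varepsilon$. For constant success probability, only Hessians at $\varepsilon$-suboptimal points enter this term (Theorem 4.5, Corollary 4.6).
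- For every $\mathbf M$, all algorithms need $\Omega(\mathrm{tr}(\mathbf M^{-1})\sigma^2/\varepsilon)$ queries, and uniform coordinate methods need $\Omega(d\max_i(\mathbf M^{-1})_{ii}\sigma^2/\varepsilon)$ (Theorem 4.7).
- ZSG with decreasing steps and deterministic averaging can miss the optimal rate by a factor of order $d$ (Theorem 4.8).

## 2 Notation and Assumptions

Write $\mathbf M(x)=\nabla^2f(x)$ and $\|x\|_H^2=x^\top Hx$. Throughout, $u\sim\mathcal N(0,\mathbf I_d)$. The upper bounds start from the origin, with $f(0)-f^*\le\Delta$ and $0<\varepsilon\le\Delta$. The first two assumptions are always in force.

**Assumption 2.1.** The function $f$ is twice differentiable, with $\mathbf M(x)\succeq\mu\mathbf I\succ0$ and $\mathrm{tr}\,\mathbf M(x)\le\tau$ for all $x$.

**Assumption 2.2.** Each $f(\cdot,\mathcal S)$ is continuously differentiable. For all $x$, the noise $\xi(x)=\nabla f(x,\mathcal S)-\nabla f(x)$ satisfies $\mathbb E\xi(x)=0$ and $\mathbb E\|\xi(x)\|^2\le\sigma^2$.

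Each of our two methods needs one further assumption.

**Assumption 2.3** (quadratic regularity; Frangella et al., 2023). There are $\gamma_l,\gamma_u>0$ such that, for all $x,y,z$,

$$\frac{\gamma_l}2\|y-x\|^2_{\mathbf M(z)}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{\gamma_u}2\|y-x\|^2_{\mathbf M(z)}.$$

We then put $\gamma=\min\{\gamma_u,1/\gamma_l,\tau/\mu\}\ge1$.

**Assumption 2.4.** For all $x,y$ and a common sample, $\mathbb E\|\xi(x)-\xi(y)\|^2\le\ell^2\|x-y\|^2$.

Assumption 2.3 implies Assumption 2.1 as soon as one Hessian is positive definite, so Assumptions 2.1–2.3 are the setting of [SGZO]. Assumption 2.4 holds if the sampled losses are $\ell$-smooth. A sample-wise smoothness bound is also used in the proof of Lemma 3.1 of [SGZO].

For $r\in(0,\infty]$, define

$$\Gamma_r=\sup\{\mathrm{tr}(\mathbf M(x)^{-1}):f(x)-f^*\le r\},\qquad\Gamma=\Gamma_\infty .$$

Then $d^2/\tau\le\Gamma_r\le d/\mu$. The algorithms know only the scalar parameters above, and $\Gamma_r$ may be replaced by any upper bound not exceeding $d/\mu$. We fix

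$$0<\alpha^2\le\frac{\mu\varepsilon}{2d\tau^2},\qquad\bar\sigma^2=\sigma^2+\frac{\mu\varepsilon}d,\qquad\mathcal L=\log\frac{2\tau\Delta}{\mu\varepsilon}.$$

Let $F(x)=\mathbb Ef(x+\alpha u)$, with minimizer $x_\star$ and minimum $F_\star$.

## 3 Algorithm Description

A *probe* is a random odd $C^1$ function $h:\mathbb R^d\to\mathbb R$, independent of $u$. Its *mean* is $g=\mathbb E\nabla h(u)$, and its *variance* is $\mathbb E\|\nabla h(u)-g\|^2$. Adding $\langle c,\cdot\rangle$ to a probe shifts its mean by $c$ and preserves its variance. Each use of a probe draws a fresh sample and a fresh $u$. The basic probe costs two queries:

$$h_x(u)=\frac{f(x+\alpha u,\mathcal S)-f(x-\alpha u,\mathcal S)}{2\alpha}.$$

**Lemma 3.1.** *The probe $h_x$ has mean $\nabla F(x)$ and variance at most $\bar\sigma^2$. Under Assumption 2.4, the probe $h_y-h_x$, formed with one sample, has variance at most $\ell^2\|y-x\|^2+2\mu\varepsilon/d$.*

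We use two subroutines. The first is restarted accelerated ZSG for an auxiliary function $\Phi$. Unless stated otherwise, it takes $\mu,\tau$ from Assumption 2.1, $\lambda=0$ and $s=\bar\sigma$. A fraction with denominator zero is infinite.

---

**Algorithm 1** Solve

**Input:** a start $x$; at each $y$, a probe with mean $\nabla\Phi(y)$; numbers $\mu,\tau,\lambda,s,D,\delta$.

Set $z=x$. For $B=2D,D,D/2,\dots$, while $B>\delta$:

1. Set $\theta=\min\left\{\frac16\sqrt{\frac\mu{d\tau}},\frac{\mu^2}{24d\lambda^2},\frac{\mu B}{48ds^2}\right\}$ and $\eta=6d\theta^2/\mu$.
2. Repeat $\lceil3/\theta\rceil$ times: set $y=(x+\theta z)/(1+\theta)$, draw a probe $h$ at $y$, and update
$$x\leftarrow y-\eta h(u)u,\qquad z\leftarrow(1-\theta)z+\theta y-\tfrac\theta\mu h(u)u.$$

**Return** $x$.

---

**Algorithm 2** $\mathrm{Grad}(x,b,G)$

1. Let $c$ be the output of Solve for $\Phi(y)=\frac12\|y-\nabla F(x)\|^2$, started at $0$, with probes $\langle y,\cdot\rangle-h_x$ and $(\mu,\tau,D,\delta)=(1,d,G^2/2,\bar\sigma^2/2)$.
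2. With $b$ fresh samples, **return** $\hat g=c+\frac1b\sum_{i=1}^b\big(h_x(u_i)-\langle c,u_i\rangle\big)u_i$.

---

Our first method is mirror descent whose mirror map is a rescaled copy of the objective, $\psi(x)=F(Rx)/R^2$. The conjugate $\psi^*$ has Hessian trace at most $\Gamma$. Evaluating $\nabla\psi^*$ is itself a stochastic optimization problem. A crude solution suffices, because its error is divided by $R$.

---

**Algorithm 3** DZSG: Dual ZSG

Set $p_0=0$, $\beta=1/(2\gamma^2)$, $K=\lceil\beta^{-1}\log(64\Delta/\varepsilon)\rceil$ and $R^2=16\tau\bar\sigma^2/(\mu^2\varepsilon)$. For $k=0,\dots,K-1$:

1. Set $w_k=(1-\beta)^{K-1-k}$ and $b_k=\lceil192\sqrt{w_k}\,\Gamma\bar\sigma^2/(\gamma\varepsilon)\rceil$.
2. Run Solve for $F(y)-R\langle p_k,y\rangle$ from $0$, with probes $h_y-R\langle p_k,\cdot\rangle$, $D=8\gamma\tau R^2\Delta/\mu$ and $\delta=\bar\sigma^2/\mu$. Let $x_k$ be its output divided by $R$.
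3. Set $p_{k+1}=p_k-\frac1{2\gamma}\mathrm{Grad}(x_k,b_k,G)$, where $G^2=9\gamma\tau^2\Delta/\mu$.

**Return** $\hat x=\sum_kw_kx_k/\sum_kw_k$.

---

The inner queries of DZSG can be far from the optimum, so it relies on the assumptions being global, as they are in [SGZO]. Our second method needs no rescaling. It estimates one gradient accurately and then minimizes $F$ tilted by the estimation error.

---

**Algorithm 4** CZSG: Corrected ZSG

Set $\nu=d/(\mu\Gamma_r)$ and $b=\lceil1536\,\Gamma_r\bar\sigma^2/\varepsilon\rceil$.

1. Let $x$ be the output of Solve for $F$ from $0$, with probes $h_y$, $D=2\Delta$ and $\delta=\nu\varepsilon$.
2. Set $\hat g=\mathrm{Grad}(x,b,\sqrt{2\tau\nu\varepsilon})$.
3. Run Solve for $\Phi(y)=F(y)-\langle\nabla F(x)-\hat g,y\rangle$ from $x$, with probes $h_y-h_x+\langle\hat g,\cdot\rangle$ and
$$\lambda^2=2\ell^2,\qquad s^2=\frac{12\ell^2\nu\varepsilon}\mu+\frac{2\mu\varepsilon}d,\qquad D=\frac{3\tau\nu\varepsilon}\mu,\qquad\delta=\frac\varepsilon{64}.$$

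**Return** its output $\hat x$.

---

## 4 Main Theoretical Results

We state three lemmas, then the upper bounds, then the lower bounds. The proofs are in Appendices A–D.

**Lemma 4.1.** *Let $\phi$ be convex and $C^2$, with $\mathrm{tr}\,\nabla^2\phi\le\Lambda$ everywhere. For a probe with mean $g$ and variance at most $v$, and all $p\in\mathbb R^d$, $t\in\mathbb R$,*

$$\mathbb E\phi(p+t\,h(u)u)\le\phi(p)+t\langle\nabla\phi(p),g\rangle+3\Lambda t^2(\|g\|^2+v).$$

**Lemma 4.2.** *Let $\Phi\in C^2$ have minimizer $\bar x$, with $\nabla^2\Phi\succeq\mu\mathbf I$ and $\mathrm{tr}\,\nabla^2\Phi\le\tau$. Suppose the probe at $y$ has variance at most $v_0+\lambda^2\|y-\bar x\|^2$. Here $\Phi$, $v_0$ and the start may depend on earlier randomness. If $\mathbb Ev_0\le s^2$ and the expected initial gap is at most $D$, then the output of Solve has expected gap at most $\delta$. The number of probes is*

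$$\mathcal O\left(\frac{ds^2}{\mu\delta}+\Big(\sqrt{\frac{d\tau}\mu}+\frac{d\lambda^2}{\mu^2}\Big)\log\Big(2+\frac D\delta\Big)\right).$$

**Lemma 4.3.** *Let $x,p$ be determined before the call $\hat g=\mathrm{Grad}(x,b,G)$, and suppose $\mathbb E\|\nabla F(x)\|^2\le G^2$. The call uses $b+\mathcal O(d\log(2+G^2/\bar\sigma^2))$ probes. For $\phi$ as in Lemma 4.1,*

$$\mathbb E\phi\big(p+t(\hat g-\nabla F(x))\big)\le\mathbb E\phi(p)+\frac{6\Lambda t^2\bar\sigma^2}b.$$

**Theorem 4.4.** *Under Assumptions 2.1–2.3, DZSG evaluates each sample twice and returns $\hat x$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$. Its query complexity is*

$$\mathcal O\left(\frac{\gamma\,\Gamma\sigma^2}\varepsilon+\gamma^2\sqrt{\frac{d\tau}\mu}\,\mathcal L^2\right).$$

By Lemma A.2 and (3), at every point $z$,

$$\gamma\Gamma\le\gamma^2\,\mathrm{tr}(\mathbf M(z)^{-1})\le\frac{\gamma_u}{\gamma_l}\cdot\frac{\mathrm{tr}\,\mathbf M(z)}{\lambda_{\min}^2(\mathbf M(z))}.$$

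Since $\gamma_l\le1$, the leading term never exceeds (2). Solve applied directly to $F$ costs $\mathcal O(d\sigma^2/(\mu\varepsilon)+\sqrt{d\tau/\mu}\,\mathcal L)$. Choosing the cheaper method therefore gives the coefficient $\min\{\gamma\Gamma,d/\mu\}$.

**Theorem 4.5.** *Let Assumptions 2.1, 2.2 and 2.4 hold, and let $r\in[\varepsilon,\infty]$. CZSG evaluates each sample at most four times and returns $\hat x$ with $\mathbb E\min\{f(\hat x)-f^*,r\}\le\varepsilon$. Its query complexity is*

$$\mathcal O\left(\frac{\Gamma_r\sigma^2}\varepsilon+\Big(\sqrt{\frac{d\tau}\mu}+\frac{\tau\ell^2}{\mu^3}\Big)\mathcal L\right). \tag{4}$$

**Corollary 4.6.** *Up to the second term of (4), expected error $\varepsilon$ takes $\mathcal O(\Gamma\sigma^2/\varepsilon)$ queries. Error $\varepsilon$ with probability at least $3/4$ takes $\mathcal O(\Gamma_\varepsilon\sigma^2/\varepsilon)$ queries.*

If $\mathbf M$ is continuous at the minimizer $x^*$, then $\Gamma_\varepsilon\to\mathrm{tr}(\mathbf M(x^*)^{-1})$ as $\varepsilon\to0$. The local form is useful for regularized logistic regression, whose curvature deteriorates far from the solution.

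For the lower bounds, $\mathcal S$ is a single uniform index. A *uniform coordinate method* chooses $x,\alpha,j$ in each round. It then observes only an independent uniform index $i$ and the difference $f_j(x+\alpha e_i)-f_j(x-\alpha e_i)$. It may process these observations arbitrarily, so the class contains ZSC.

**Theorem 4.7.** *There are universal constants $c,C>0$ with the following property. Fix $\mathbf M\succ0$, $\sigma>0$ and $N\ge1$, and let $n$ be sufficiently large. Consider either*

1. *any randomized algorithm making $N$ adaptive queries $f_j(x)$, with free choice of $j$ and $x$, and put $\mathcal E=\mathrm{tr}(\mathbf M^{-1})\sigma^2/N$; or*
2. *any uniform coordinate method with $N$ rounds, and put $\mathcal E=d\max_i(\mathbf M^{-1})_{ii}\,\sigma^2/N$.*

*There is an instance of (1) that satisfies Assumption 2.2, whose components are quadratics with Hessian $\mathbf M$, and for which*

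$$f(0)-f^*\le C\mathcal E,\qquad\mathbb P\big(f(\hat x)-f^*\ge c\mathcal E\big)\ge\tfrac12 .$$

These instances have $\gamma=1$ and $\ell=0$, and the algorithm may know $\mathbf M$. Hence the leading term of Theorem 4.5 is optimal for every spectrum. The leading term of Theorem 4.4 is optimal whenever $\gamma=\mathcal O(1)$.

The last theorem explains why we changed the algorithm.

**Theorem 4.8.** *Let $d\ge2$, $\sigma>0$, and let $T\ge d\sigma^2$ be an integer. There is a sum of two smooth functions satisfying Assumptions 2.1–2.4 with*

$$\mu=\tfrac12,\qquad\tau\le\tfrac32d^2,\qquad\gamma_u=1/\gamma_l=3,\qquad\ell=0,\qquad\Gamma\le4,$$

*for which the following holds. Run ZSG, $x^{t+1}=x^t-\eta_th_{x^t}(u_t)u_t$, from $x^0=(1,\dots,1)$, with any $\alpha>0$ and any deterministic nonincreasing steps $\eta_t\in[0,1/(4d)]$. Every deterministic convex combination $\bar x$ of $x^0,\dots,x^T$ satisfies*

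$$\mathbb Ef(\bar x)-f^*\ge c\,d\sigma^2/T$$

*for a universal $c>0$.*

The step sizes prescribed in [SGZO] lie in this range. On the same instances, DZSG needs only $\mathcal O(\sigma^2/\varepsilon+d^{3/2}\log^2(d/\varepsilon))$ queries for $\varepsilon\le1$.

## 5 Examples

Table 1 gives the order of the coefficient of $\sigma^2/\varepsilon$ for objectives whose Hessians stay within a constant factor of a fixed diagonal matrix.

Table 1: Coefficients of $\sigma^2/\varepsilon$.

| Eigenvalues | [SGZO] | Dvurechensky et al. | Theorem 4.4 (optimal) |
|---|---|---|---|
| $1,d,\dots,d$ | $d^2$ | $d$ | $1$ |
| $\lambda_i=i$ | $d^2$ | $d$ | $\log d$ |
| $\lambda_i=i^2$ | $d^3$ | $d$ | $1$ |
| $\lambda_i=(d/i)^2$ | $d^2$ | $d$ | $d$ |

In every row, uniform coordinate methods need a coefficient $\Omega(d)$. The first three rows therefore separate Gaussian from coordinate sampling. The gain over $d/\mu$ comes from having few *small* eigenvalues. In the last row a constant fraction of the eigenvalues are comparable to $\mu$, and Theorem 4.7 shows that no such gain is possible.

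## 6 Conclusion and Future Work

The trace of the inverse Hessian determines the noise term of strongly convex zeroth-order optimization with sampled losses. We have not determined whether the factor $\gamma$ is necessary when each sample is evaluated only twice. We also do not claim that the polylogarithmic terms have optimal coefficients. Adapting to unknown $\Gamma_r$ is a further open problem.

## A Several Useful Lemmas

The first lemma is classical.

**Lemma A.1** (Stein's identity and the Gaussian Poincaré inequality). *If $h$ is locally Lipschitz and $\mathbb E\|\nabla h(u)\|^2<\infty$, then $\mathbb E[h(u)u]=\mathbb E\nabla h(u)$ and $\mathrm{Var}\,h(u)\le\mathbb E\|\nabla h(u)\|^2$.*

**Lemma A.2.** *Let $\mathcal H$ be the closed convex hull of $\{\mathbf M(x):x\in\mathbb R^d\}$. Every $H\in\mathcal H$ satisfies $H\succeq\mu\mathbf I$, $\mathrm{tr}\,H\le\tau$ and $\mathrm{tr}\,H^{-1}\le\Gamma$. Under Assumption 2.3, $H\preceq\gamma H'$ for all $H,H'\in\mathcal H$. The function $F$ is smooth, $\nabla^2F(x)=\mathbb E\mathbf M(x+\alpha u)\in\mathcal H$, and $0\le F-f\le\varepsilon/4$. In particular,*

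$$f(x)-f^*\le F(x)-F_\star+\varepsilon/4,\qquad F(0)-F_\star\le2\Delta. \tag{5}$$

*Proof.* The first claims follow because $H\mapsto\mathrm{tr}\,H^{-1}$ is convex. Letting $y\to x$ in Assumption 2.3 gives $\gamma_l\mathbf M(z)\preceq\mathbf M(x)\preceq\gamma_u\mathbf M(z)$ for all $x,z$. Also $\mathbf M(x)\preceq(\tau/\mu)\mathbf M(z)$. These inequalities pass to $\mathcal H$. The formula for $\nabla^2F$ follows by dominated convergence. By Stein's identity,

$$\frac d{da}\mathbb Ef(x+au)=a\,\mathbb E\,\mathrm{tr}\,\mathbf M(x+au)\in[0,a\tau].$$

Hence $0\le F-f\le\alpha^2\tau/2\le\varepsilon/4$. $\square$

**Lemma A.3.** *A Gaussian vector $Z$ with any mean and covariance $\Sigma\ne0$ satisfies $\mathbb P(\|Z\|^2\le t\,\mathrm{tr}\,\Sigma)\le\sqrt{et}$ for $t>0$.*

*Proof.* For $a>0$, we have $\mathbb Ee^{-a\|Z\|^2}\le\det(\mathbf I+2a\Sigma)^{-1/2}\le(2a\,\mathrm{tr}\,\Sigma)^{-1/2}$. Apply Markov's inequality with $a=1/(2t\,\mathrm{tr}\,\Sigma)$. $\square$

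## B Proof of Important Lemmas

### B.1 Proof of Lemma 3.1

The gradient $\nabla h_x(u)$ is the average of the identically distributed vectors $\nabla f(x\pm\alpha u,\mathcal S)$. Its mean is therefore $\nabla F(x)$, and its variance is at most that of either vector. Conditioning on $u$ and applying the Poincaré inequality to each coordinate of $\nabla f(x+\alpha u)$ bounds this variance by

$$\sigma^2+\alpha^2\mathbb E\|\mathbf M(x+\alpha u)\|_F^2\le\sigma^2+\alpha^2\tau^2\le\bar\sigma^2.$$

The same argument bounds the variance of $h_y-h_x$ by $\ell^2\|y-x\|^2+4\alpha^2\tau^2$. $\square$

### B.2 Proof of Lemma 4.1

Since $\mathbb E[h(u)u]=g$, we may translate, subtract an affine function, and absorb $t$ into $h$. So assume $p=0$, $t=1$, $\phi(0)=0$ and $\nabla\phi(0)=0$. Then $\phi$ is nonnegative and $\Lambda$-smooth, which gives $\|\nabla\phi\|^2\le2\Lambda\phi$.

First let $h$ be deterministic, $C^1$ and compactly supported, and write $h$ for $h(u)$. We have

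$$\phi(hu)=\int_0^1\langle h\nabla\phi(ahu),u\rangle\,da.$$

The divergence of the vector field $u\mapsto h\nabla\phi(ahu)$ is

$$\big\langle\nabla h,\ \nabla\phi(ahu)+ah\nabla^2\phi(ahu)u\big\rangle+ah^2\,\mathrm{tr}\,\nabla^2\phi(ahu).$$

The second argument of the inner product equals $\partial_a[a\nabla\phi(ahu)]$. Applying Stein's identity and integrating over $a$ gives

$$\mathbb E\phi(hu)\le\mathbb E\langle\nabla h,\nabla\phi(hu)\rangle+\frac\Lambda2\mathbb Eh^2\le\Lambda\mathbb E\|\nabla h\|^2+\frac12\mathbb E\phi(hu)+\frac\Lambda2\mathbb Eh^2.$$

Thus $\mathbb E\phi(hu)\le2\Lambda\mathbb E\|\nabla h\|^2+\Lambda\mathbb Eh^2$. Smooth cutoffs and Fatou's lemma extend this to every $C^1$ function $h$ for which the right side is finite.

An odd $h$ has $\mathbb Eh=0$, so $\mathbb Eh^2\le\mathbb E\|\nabla h\|^2$. Averaging over the probe and using $\mathbb E\|\nabla h\|^2\le\|g\|^2+v$ completes the proof. $\square$

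### B.3 Proof of Lemma 4.2

Let $\Psi=\Phi(x)-\Phi(\bar x)+\frac\mu2\|z-\bar x\|^2$. Initially $\mathbb E\Psi\le2D$. Consider one step, conditionally on the past. Put $g=\nabla\Phi(y)$ and $w=(1-\theta)z+\theta y$, and let $v$ be the variance of the probe.

The parameters satisfy $3\tau\eta^2\le\eta/2$ and $3d\theta^2/\mu=\eta/2$. Apply Lemma 4.1 to $\Phi$ and to $\frac\mu2\|\cdot-\bar x\|^2$, and add the results. The terms in $\|g\|^2$ have nonpositive sum, so

$$\mathbb E\Psi^+\le\Phi(y)-\Phi(\bar x)+\frac\mu2\|w-\bar x\|^2-\theta\langle g,w-\bar x\rangle+\eta v.$$

Since $\theta(z-y)=y-x$, we have $\theta(w-\bar x)=\theta(y-\bar x)+(1-\theta)(y-x)$. Strong convexity gives

$$-\theta\langle g,w-\bar x\rangle\le\theta\Big(\Phi(\bar x)-\Phi(y)-\frac\mu2\|y-\bar x\|^2\Big)+(1-\theta)\big(\Phi(x)-\Phi(y)\big).$$

Also $\|w-\bar x\|^2\le(1-\theta)\|z-\bar x\|^2+\theta\|y-\bar x\|^2$. Together these yield $\mathbb E\Psi^+\le(1-\theta)\Psi+\eta v$.

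The point $y$ is a convex combination of $x$ and $z$, so $v\le v_0+2\lambda^2\Psi/\mu$. Taking full expectations and using the choice of $\theta$,

$$\mathbb E\Psi^+\le(1-\theta/2)\,\mathbb E\Psi+\theta B/8.$$

A phase that starts with $\mathbb E\Psi\le B$ therefore ends with $\mathbb E\Psi\le e^{-3/2}B+B/4\le B/2$. This proves the accuracy claim. There are $\mathcal O(\log(2+D/\delta))$ phases, and the values $1/B$ sum to at most $2/\delta$. Summing $\lceil3/\theta\rceil$ gives the probe count. $\square$

### B.4 Proof of Lemma 4.3

Put $g=\nabla F(x)-c$. Lemma 4.2 gives $\mathbb E\|g\|^2\le\bar\sigma^2$ at the stated cost. Condition on the history up to the end of step 1. Then $\hat g-\nabla F(x)=\frac1b\sum_i(X_i-g)$, where the $X_i$ are independent copies of $h(u)u$ for a probe with mean $g$ and variance at most $\bar\sigma^2$.

For a fixed $q$, let $q'=q-\frac tbg$. Convexity gives $\phi(q')+\frac tb\langle\nabla\phi(q'),g\rangle\le\phi(q)$. Lemma 4.1 at $q'$ therefore yields

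$$\mathbb E\phi\Big(q+\frac tb(X_i-g)\Big)\le\phi(q)+\frac{3\Lambda t^2}{b^2}(\|g\|^2+\bar\sigma^2).$$

Apply this successively for $i=1,\dots,b$ and take expectations. $\square$

## C Proof of Main Theorems

### C.1 Proof of Theorem 4.4

Let $\eta=1/(2\gamma)$, so that $\beta=\eta/\gamma$. The Hessians of $\psi(x)=F(Rx)/R^2$ lie in $\mathcal H$. Define

$$V(p)=\psi^*(p)-\langle p,x_\star\rangle+\psi(x_\star),\qquad V_k=V(p_k),\qquad y_k=\nabla\psi^*(p_k).$$

Each Hessian of $V$ is the inverse of an element of $\mathcal H$, so its trace is at most $\Gamma$. Moreover $\nabla V(p_k)=y_k-x_\star$, and Taylor's theorem gives

$$V_k=\psi(x_\star)-\psi(y_k)-\langle\nabla\psi(y_k),x_\star-y_k\rangle=\tfrac12\|y_k-x_\star\|_H^2 \tag{6}$$

for some $H\in\mathcal H$. The exact minimizer in step 2 of Algorithm 3 is $Ry_k$.

We prove by induction that $\mathbb EV_k\le2\gamma\Delta$. We have $y_0=x_\star/R$ and $R\ge1$. Also $F(0)-F_\star=\frac12\|x_\star\|^2_{H'}$ for some $H'\in\mathcal H$. Hence (5) and (6) give $V_0\le2\gamma\Delta$.

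*The subroutine calls are valid.* Suppose the bound holds at $k$. Then $\mathbb E\|y_k-x_\star\|^2\le4\gamma\Delta/\mu$. Since $\|x_\star\|^2\le4\Delta/\mu$, we get $\mathbb E\|y_k\|^2\le16\gamma\Delta/\mu$. The expected initial gap in step 2 is thus at most $\frac\tau2R^2\,\mathbb E\|y_k\|^2\le D$. By Lemma 4.2,

$$\mathbb E\|x_k-y_k\|^2\le\frac{2\bar\sigma^2}{\mu^2R^2}=\frac\varepsilon{8\tau}. \tag{7}$$

For $g_k=\nabla F(x_k)$, it follows that $\mathbb E\|g_k\|^2\le2\tau^2\big(4\gamma\Delta/\mu+\varepsilon/(8\tau)\big)\le G^2$.

*One step.* Write $g_k=\bar H(x_k-x_\star)$ with $\bar H\in\mathcal H$, and put

$$q_k=\langle g_k,x_k-x_\star\rangle=\|g_k\|^2_{\bar H^{-1}}\ge F(x_k)-F_\star .$$

Polarization and (6) give

$$\langle g_k,y_k-x_\star\rangle=\frac{q_k+\|y_k-x_\star\|^2_{\bar H}-\|x_k-y_k\|^2_{\bar H}}2\ge\frac{q_k}2+\frac{V_k}\gamma-\frac\tau2\|x_k-y_k\|^2.$$

Every Hessian of $V$ is at most $\gamma\bar H^{-1}$. Therefore

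$$V(p_k-\eta g_k)\le V_k-\eta\langle g_k,y_k-x_\star\rangle+\frac{\gamma\eta^2}2q_k\le(1-\beta)V_k-\frac\eta4q_k+\frac{\eta\tau}2\|x_k-y_k\|^2.$$

Apply Lemma 4.3 to $V$ at $p_k-\eta g_k$, with $t=-\eta$. Using (7) and the choice of $b_k$, we obtain

$$\mathbb EV_{k+1}\le(1-\beta)\mathbb EV_k-\frac\eta4\mathbb Eq_k+\frac{\eta\varepsilon}{16}+\frac{\eta\varepsilon}{64\sqrt{w_k}}. \tag{8}$$

Since $\beta\le1/2$, we have $\sqrt{w_k}\ge e^{-\beta(K-1)}\ge\varepsilon/(64\Delta)$. The last two terms of (8) then sum to at most $2\eta\Delta=2\gamma\beta\Delta$, which closes the induction.

*Accuracy.* Let $\bar w=\sum_kw_k$. Then $\bar w\ge1/(2\beta)$ and $\sum_k\sqrt{w_k}\le2/\beta$. Multiply (8) by $w_k$, sum over $k$, and use $V_K\ge0$:

$$\mathbb EF(\hat x)-F_\star\le\frac1{\bar w}\sum_kw_k\mathbb Eq_k\le16\Delta(1-\beta)^K+\frac\varepsilon4+\frac\varepsilon4\le\frac{3\varepsilon}4.$$

By (5), the expected error for $f$ is at most $\varepsilon$.

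*Cost.* We have $\sum_kb_k\le K+768\gamma\Gamma\bar\sigma^2/\varepsilon$ and $\Gamma\bar\sigma^2/\varepsilon\le\Gamma\sigma^2/\varepsilon+1$. Because $d,\gamma\le\tau/\mu$, the logarithms in Lemmas 4.2 and 4.3 are $\mathcal O(\mathcal L)$. The remaining work in each of the $K=\mathcal O(\gamma^2\mathcal L)$ iterations is thus $\mathcal O(\sqrt{d\tau/\mu}\,\mathcal L)$ probes. $\square$

### C.2 Proof of Theorem 4.5

*Validity and cost.* Step 1 gives $\mathbb EF(x)-F_\star\le\nu\varepsilon$. Hence $\mathbb E\|\nabla F(x)\|^2\le2\tau\nu\varepsilon$, as step 2 requires. Let $p=\nabla F(x)-\hat g$. Lemma 4.3 with $\phi=\frac12\|\cdot\|^2$ gives

$$\mathbb E\|p\|^2\le12d\bar\sigma^2/b\le\mu\nu\varepsilon.$$

The minimizer $\bar y$ of $\Phi=F-\langle p,\cdot\rangle$ satisfies $\|\bar y-x_\star\|\le\|p\|/\mu$. Thus $\mathbb E\|x-\bar y\|^2\le6\nu\varepsilon/\mu$, which justifies $D$ in step 3. By Lemma 3.1, the probe variance there is at most

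$$2\ell^2\|y-\bar y\|^2+2\ell^2\|x-\bar y\|^2+2\mu\varepsilon/d,$$

which justifies $\lambda$ and $s$. Consequently $\zeta=\Phi(\hat x)-\Phi(\bar y)$ satisfies $\mathbb E\zeta\le\varepsilon/64$. Adding the three costs and using $d\le d\nu\le\tau/\mu$ gives (4).

*Localization.* Put $U=F-F_\star$, $\rho=r/4$ and $\omega(t)=-\rho\log(1-t/\rho)$. If $r=\infty$, take $\omega(t)=t$. Define

$$\phi(q)=\sup_{y:\,U(y)<\rho}\big\{\langle q,y-x_\star\rangle-\omega(U(y))\big\},\qquad\text{so that }\phi(0)=0.$$

Since $\omega'\ge1$ and $\omega''\ge0$, we have $\nabla^2(\omega\circ U)\succeq\nabla^2F$. The function $\omega\circ U$ also tends to infinity at the boundary of its domain. The supremum is therefore attained at a unique interior point $y_q$. By the inverse function theorem, $\phi$ is $C^2$ and $\nabla^2\phi(q)\preceq\nabla^2F(y_q)^{-1}$.

We have $\mathbb Ef(y_q+\alpha u)-f^*\le\rho+\varepsilon/4\le r/2$. By Markov's inequality, the event $A=\{f(y_q+\alpha u)-f^*\le r\}$ has probability at least $1/2$. Hence

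$$\nabla^2F(y_q)\succeq\tfrac12\,\mathbb E[\mathbf M(y_q+\alpha u)\mid A].$$

Convexity of $H\mapsto\mathrm{tr}\,H^{-1}$ now gives $\mathrm{tr}\,\nabla^2\phi\le2\Gamma_r$ everywhere. By Lemma 4.3,

$$\mathbb E\phi(4p)\le192\,\Gamma_r\bar\sigma^2/b\le\varepsilon/8.$$

*Accuracy.* Let $m=\min\{U(\hat x),\rho/2\}$, and choose $y$ on the segment from $x_\star$ to $\hat x$ with $U(y)=m$. Convexity gives $\Phi(y)\le\max\{\Phi(x_\star),\Phi(\hat x)\}\le\Phi(x_\star)+\zeta$. Using the definition of $\phi$ and $\omega(m)\le2m$,

$$m\le\zeta+\langle p,y-x_\star\rangle\le\zeta+\frac{\omega(m)+\phi(4p)}4\le\zeta+\frac m2+\frac{\phi(4p)}4.$$

So $\mathbb Em\le\varepsilon/32+\varepsilon/16$. By (5), $\min\{f(\hat x)-f^*,r\}\le8m+\varepsilon/4$, whose expectation is at most $\varepsilon$. $\square$

### C.3 Proof of Theorem 4.7

Let $B$ be a matrix of full column rank with $\|B\|_F^2=\sigma^2/2$. Draw independent vectors $\vartheta\sim\mathcal N(0,\Pi)$ and $\zeta_j\sim\mathcal N(0,\mathbf I)$, and set

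$$f_j(x)=\tfrac12x^\top\mathbf Mx-\langle B(\vartheta+\zeta_j),x\rangle.$$

Put $Q=B^\top\mathbf M^{-1}B$ and $\bar\zeta=\frac1n\sum_j\zeta_j$. Let $B\hat\vartheta$ be the $\mathbf M^{-1}$-orthogonal projection of $\mathbf M\hat x$ onto the range of $B$. Then

$$f(\hat x)-f^*\ge\tfrac12\|\hat\vartheta-\vartheta-\bar\zeta\|_Q^2,\qquad f(0)-f^*=\tfrac12\|\vartheta+\bar\zeta\|_Q^2. \tag{9}$$

Each observation reveals one linear functional of some $\vartheta+\zeta_j$. Orthogonalize it against the earlier functionals with the same $j$. It is then either redundant or equivalent to observing $\langle v,\vartheta\rangle$, for a unit vector $v$, plus fresh standard Gaussian noise.

The choice of $v$ depends only on earlier observations and independent randomness. Given the transcript and that randomness, $\vartheta$ is therefore Gaussian with precision $J=\Pi^{-1}+\sum vv^\top$.

*Case 1.* With $\Gamma=\mathrm{tr}(\mathbf M^{-1})$, take $B=\sigma\mathbf M^{-1/2}/\sqrt{2\Gamma}$ and $\Pi=\Gamma\mathbf M/N$. Then $\mathrm{tr}(Q\Pi)=\mathcal E/2$ and $\mathrm{tr}\,J\le2N$. The Cauchy–Schwarz inequality gives

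$$\mathrm{tr}(QJ^{-1})\ge\frac{(\mathrm{tr}\,Q^{1/2})^2}{\mathrm{tr}\,J}\ge\frac{\mathcal E}4.$$

*Case 2.* Let $i$ maximize $(\mathbf M^{-1})_{ii}$, and take $B=\sigma e_i/\sqrt2$ and the scalar $\Pi=d/N$. Again $Q\Pi=\mathcal E/2$. Only rounds that draw coordinate $i$ are informative. With probability at least $0.9$ there are at most $10N/d$ of them, and then $QJ^{-1}\ge\mathcal E/22$.

In both cases, Lemma A.3 with $t=1/300$, applied to the posterior, shows that $\|\hat\vartheta-\vartheta\|_Q^2\ge\mathcal E/6600$ with probability at least $0.8$. Markov's inequality gives $\|\vartheta\|_Q^2\le5\mathcal E$ with probability at least $0.9$. By the law of large numbers, for large $n$ and with probability at least $0.9$,

$$\|\bar\zeta\|_Q^2\le\frac{\mathcal E}{26400},\qquad\frac1n\sum_j\|B(\zeta_j-\bar\zeta)\|^2\le\sigma^2.$$

The second inequality is Assumption 2.2.

All these events hold together with probability at least $0.6$. By (9), the instance is then admissible, its initial gap is at most $C\mathcal E$, and the error is at least $c\mathcal E$. Averaging over instances shows that some fixed admissible instance has this error with probability at least $1/2$. $\square$

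### C.4 Proof of Theorem 4.8

*The instance.* Let $\varphi(t)=\sqrt{1+t^2}-1$ and $\chi(t)=\int_0^t\varphi$, and define

$$P(A,W)=\tfrac12A^2+\tfrac12W^2+\tfrac14\big(\chi(W-A)+\chi(-W-A)\big).$$

This function is even in $W$, and $\nabla P(0)=0$. Its Hessian has eigenvalues $1+\frac12\varphi'(\pm W-A)\in[\frac12,\frac32]$. Since $\varphi$ is even and convex,

$$\partial_AP(A,W)\le A-\tfrac12\varphi(W). \tag{10}$$

Put $m=d-1$ and $\kappa^2=2\sigma^2/(\pi^2mT)$. For $x=(a,w_1,\dots,w_m)$, write $A=a/(m\kappa)$ and $W_i=w_i/\kappa$. The objective and its two components are

$$f(x)=m\kappa^2\sum_{i=1}^mP(A,W_i),\qquad f_\pm(x)=f(x)\pm\sigma a.$$

Every Hessian lies between $\frac12\mathbf M_0$ and $\frac32\mathbf M_0$, where $\mathbf M_0=\mathrm{diag}(1,m,\dots,m)$. This gives the stated constants and $f(x)-f^*\ge a^2/4$. Because $T\ge d\sigma^2$, the starting point has $A\ge1$ and $W_i\ge1$.

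*Large steps keep the coordinates $W_i$ spread out.* Consider a step with $\eta\ge1/(2T)$, and let $\beta=\eta m\le1/4$. Let $u_0$ be the $a$-coordinate of $u$, and let $s=\pm1$ be the sampled sign. Then $\varsigma=\mathrm{sign}(su_0u_i)$ is uniform and independent of $u$, and $\mathbb E|u_0u_i|=2/\pi$.

The smoothed function $F$ is even in $w_i$, and $\partial_{w_i}^2F\in[m/2,3m/2]$. Hence

$$\mathbb E[W_i^+\mid x,\varsigma]=kW_i-\varsigma\,\frac{2\eta\sigma}{\pi\kappa},\qquad k\in[1-\tfrac32\beta,1],$$

where $k$ depends only on $x$. The displacement satisfies $(2\eta\sigma/(\pi\kappa))^2=2\eta^2mT\ge\beta$. By Jensen's inequality and convexity,

$$\mathbb E[\varphi(W_i^+)\mid x]\ge\frac{\varphi(kW_i+\sqrt\beta)+\varphi(kW_i-\sqrt\beta)}2\ge\varphi(kW_i)+\frac\beta{24}\mathbf 1\{|W_i|\le1\}.$$

The last step uses $\varphi''\ge1/12$ on $[-2,2]$. We also have $\varphi(kW)\ge k^2\varphi(W)\ge(1-3\beta)\varphi(W)$ and $\mathbf 1\{|W|\le1\}\ge1-3\varphi(W)$. Thus

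$$\mathbb E\varphi(W_i^+)\ge\Big(1-\frac{25\beta}8\Big)\mathbb E\varphi(W_i)+\frac\beta{24}.$$

By induction, $\mathbb E\varphi(W_i)\ge1/75$ throughout the initial period in which $\eta_t\ge1/(2T)$.

*The spread biases $A$.* The mean ZSG update is $-\eta\nabla F$. For every step, (10) and Jensen's inequality give

$$\mathbb EA^+\ge(1-\eta)\mathbb EA+\frac\eta{2m}\sum_i\mathbb E\varphi(W_i).$$

So $\mathbb EA\ge1/150$ during the initial period. Each later step has $\eta<1/(2T)$ and gives $\mathbb EA^+\ge(1-\frac1{2T})\mathbb EA$. Hence $\mathbb EA\ge1/300$ at all times up to $T$, and also at $\bar x$. Finally,

$$\mathbb Ef(\bar x)-f^*\ge\frac14\Big(\frac{m\kappa}{300}\Big)^2=\frac{(d-1)\sigma^2}{180000\,\pi^2T}.\qquad\square$$

## D Proof of the Main Corollary

The first claim of Corollary 4.6 is Theorem 4.5 with $r=\infty$. For the second, apply that theorem with accuracy $\varepsilon/4$ and $r=\varepsilon$. Markov's inequality gives

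$$\mathbb P\big(f(\hat x)-f^*\ge\varepsilon\big)\le\frac{\mathbb E\min\{f(\hat x)-f^*,\varepsilon\}}\varepsilon\le\frac14.\qquad\square$$
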